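\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assum}{Assumption}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\per}{per}

\begin{document}
\title{A Complexity Dichotomy for Exactly Optimal Auctions with Flexible Consumers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A flexible consumer privately knows which goods it finds acceptable and how much it values them. Navabi and Nayyar found the revenue-maximizing Bayesian auction when the acceptable sets are nested and the priors satisfy a hazard rate condition. We drop both restrictions and determine which families of sets allow an exactly optimal auction to be computed. Priors are independent and given by explicit finite lists, and consumers cannot overstate their flexibility or demand. The deciding quantity is the \emph{nesting depth}, the length of the longest chain of unions of acceptable sets within one connected market. Consider any class of families that is closed under deleting sets and varieties of goods. If its depth is bounded, an optimal auction can be computed in polynomial time. Otherwise it is \#P-hard even to decide whom an optimal auction serves at a given bid profile. Nested sets lie on the hard side. When the consumers have a bounded number of distinct priors, however, we give an exact polynomial-time algorithm for every family of intervals, which covers nested sets and arrival--deadline windows.
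\end{abstract}

\begin{IEEEkeywords}
Revenue maximization, flexible demand, reduced-form auctions, complexity dichotomy.
\end{IEEEkeywords}

\section{Introduction}

Buyers of electricity, bandwidth or transport are often indifferent among several of the goods on sale. A seller who knew this flexibility could serve more of them from the same supply. The buyers will reveal it only if doing so is in their interest, so the seller must screen on flexibility and valuation together.

Navabi and Nayyar \cite{NN} solved this problem when each consumer wants one good from one of $k$ nested sets $\mathcal B_1\subset\cdots\subset\mathcal B_k$ and cannot overstate its flexibility. Their auction sorts virtual valuations, as in Myerson \cite{Mye}. It relies on a hazard rate condition under which more flexible consumers have stochastically lower valuations. Two questions remain. Is there an efficient optimal auction without that condition? Which families of flexibility sets admit one?

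We answer these questions for independent priors with explicitly listed finite supports. We keep the restriction on over-reporting, and we allow a consumer to want several goods at a constant value per good. Flexibility sets that are linked by overlaps form a \emph{market}. The \emph{nesting depth} $h$ is the largest number of sets from one market whose successive unions grow strictly. For an input of size $s$ we prove the following.
\begin{enumerate}
\item An exactly optimal auction can be computed in time $s^{O(h)}$ (Theorem~\ref{thm:depth}). The numbers of consumers, goods and flexibility sets are unrestricted.
\item If the flexibility sets are intervals and there are $r$ distinct priors, an exactly optimal auction can be computed in time $s^{O(r)}$, whatever the depth (Theorem~\ref{thm:windows}).
\item In \emph{every} class of families that has unbounded depth and is closed under deleting sets and varieties of goods, it is \#P-hard to decide whom an optimal auction serves at a given profile (Theorem~\ref{thm:main}). This holds for unit demands, and also when over-reporting is allowed.
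\end{enumerate}
The first and third results form a dichotomy. With arbitrary priors, long nested chains are the only obstacle to exact optimization, and they are always an obstacle. In particular, the sorting algorithm of \cite{NN} has no polynomial-time extension to all priors unless permanents can be computed efficiently. The second result shows that its hazard rate condition can be exchanged for symmetry among the consumers.

\subsection{Examples of Flexibility Patterns}

\emph{Deadlines.} The $k$ nested sets of \cite{NN} have depth $k$.

\emph{Blackout dates.} Suppose that each consumer accepts delivery on any day except for at most $c$ privately known days. The first set in any sequence leaves at most $c$ days uncovered, so the depth is at most $c+1$ for a calendar of any length. It stays the same if there are many separate regions, each with its own calendar.

\emph{Windows.} A vehicle that books a charging slot in advance accepts any slot between its arrival and its departure. Such intervals have unbounded depth, even if every window has only two slots.

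\emph{Opaque selling.} Some guests insist on one particular hotel, while others accept any hotel. The depth equals the number of hotels, although no three of the flexibility sets are nested.

\subsection{Comparison with Prior Literature}

\emph{1. Private flexibility and deadlines:} Optimal auctions with many bidders are known under monotonicity conditions on the priors \cite{NN,MR,PV,MV}. Our model of multi-unit demand follows \cite{MV}. Fiat et al.\ \cite{FGKK} treat arbitrary priors for a single buyer with a private deadline, and Devanur et al.\ \cite{DGSSW} study a single buyer with partially ordered needs. Weinberg and Zhou \cite{WZ} show that with two bidders the optimal outcome at one profile can depend on essentially the whole prior. That obstacle is informational, since for two bidders a linear program of polynomial size finds the auction.

\emph{2. Reduced forms:} Border's theorem \cite{Bor} characterizes the feasible interim allocations of one good. Its extensions \cite{CKM,AFHHM,CDW1} give exact algorithms for identical units and for additive bidders. Section~\ref{sec:char} adapts their polymatroid method, and the new work lies in evaluating the rank function of the polymatroid. Gopalan, Nisan and Roughgarden \cite{GNR} show that the optimal expected \emph{revenue} is \#P-hard to compute in several settings, including unit-demand bidders with many items. Hardness of the revenue does not by itself make the auction hard to run: it also occurs in single-parameter settings where Myerson's auction is efficient. Theorem~\ref{thm:main} concerns the allocation itself, and it locates the boundary of tractability among flexibility patterns.

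\emph{3. General algorithms and lower bounds:} Cai, Daskalakis and Weinberg \cite{CDW2} reduce revenue maximization to welfare maximization in time polynomial in $1/\varepsilon$. Their mechanism loses $\varepsilon$ in revenue and is only approximately incentive compatible. Cai et al.\ \cite{COVZ} ask whether these two compromises are inevitable, and they remove the second. Theorem~\ref{thm:main} shows that the first is inevitable unless permanents can be computed in randomized polynomial time. The hardness results of \cite{DDT,LLW} concern independent item values, where a single buyer's type space is exponentially larger than its description. Here all types are listed.

\emph{4. Combinatorial tools:} Lemma~\ref{lem:chain} is in the spirit of the expansions of a matroid into nested matroids in \cite{DF,Ham}, and its proof is the argument behind Weisner's theorem \cite{Sta}. Lemma~\ref{lem:window} combines greedy matching for intervals \cite{Glo} with the block decomposition used for parking functions \cite{KW}. Lemma~\ref{lem:ramsey} is a Ramsey argument of the kind found in \cite{CFKP}. The link between permanents and order statistics that underlies one case of Lemma~\ref{lem:avail} is classical \cite{BB}. We prove all four lemmas in the form needed.

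\subsection{Organization}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:char} reduces auction design to computing the expected size of a maximum matching. Section~\ref{sec:alg} gives the two algorithms, and Section~\ref{sec:hard} proves the dichotomy. The lemmas are proved in the appendices.

\subsection{Notations}
For a vector $y$ and a set $S$ of indices, $y(S)=\sum_{e\in S}y_e$. A \emph{chain} is a nonempty family of sets that is totally ordered by inclusion. The indicator of a statement is $\mathbf 1\{\cdot\}$, the coefficient of $x^n$ in $P$ is $[x^n]P$, and $\per A$ is the permanent of $A$. Hardness refers to polynomial-time Turing reductions.

\section{Problem Formulation}\label{sec:model}

The seller has $m_v\ge1$ identical goods of each \emph{variety} $v$ in a finite set $V$. The possible flexibility sets form a family $\cF=\{F_1,\dots,F_K\}$ of nonempty subsets of $V$. We call $(V,\cF)$ the \emph{pattern}.

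There are $N$ consumers. A consumer of type $\tau=(\theta,\phi,d)$ obtains $\theta\ge0$ for each good whose variety lies in $\phi\in\cF$, up to a demand of $d\ge1$ goods. Its utility is this value minus its payment. The model of \cite{NN} has $d=1$ and nested $\cF$.

Types are private and independent across consumers. The three components of a type may be arbitrarily correlated. For each consumer the input lists the possible types and their positive probabilities. Valuations and probabilities are rational numbers in binary, and demands are in unary. We write $s$ for the input size and $D$ for $N$ times the largest demand.

Consumers with the same prior form a \emph{population}. There are $r$ populations, where $1\le r\le N$. Population $p$ has $N_p$ members and prior $f_p$.

\subsection{The Mechanism}
Each consumer reports a type from its support. (Any other report can be answered with no goods and no payment.) A mechanism maps the reports to a lottery over allocations and payments, and each good goes to at most one consumer. When the others are truthful, $X_i(\tau)$ and $T_i(\tau)$ denote the expected number of goods and the expected payment of consumer $i$ if it reports $\tau$. Put $U_i(\tau)=\theta X_i(\tau)-T_i(\tau)$.

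\subsection{Incentive Compatibility and Individual Rationality}
A mechanism is Bayesian incentive compatible (BIC) if truthful reporting maximizes each consumer's expected utility when the others are truthful. It is individually rational (IR) if this utility is nonnegative for every type. It is \emph{optimal} if it has the largest expected revenue among all BIC and IR mechanisms, including randomized ones.

\subsection{Key Assumptions}
Our algorithms use the first two assumptions of \cite{NN}, extended to demands.

\begin{assum}\label{as:1}
A consumer receives only goods from its reported set, and no more than its reported demand.
\end{assum}

\begin{assum}\label{as:2}
Type $\tau=(\theta,\phi,d)$ can report $\tau'=(\theta',\phi',d')$ only if $\phi'\subseteq\phi$ and $d'\le d$. We then write $\tau'\preceq\tau$.
\end{assum}

Under these assumptions BIC and IR become
\begin{equation}\label{eq:bic}
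U_i(\tau)\ge U_i(\tau')+(\theta-\theta')X_i(\tau')\quad\text{for all }\tau'\preceq\tau,
\qquad U_i(\tau)\ge0 .
\end{equation}
We assume nothing about hazard rates or virtual valuations.

\subsection{Nesting Depth}
The \emph{incidence graph} of a pattern is the bipartite graph that joins each set to its varieties. Its connected components are the markets. The \emph{depth} of the pattern is the largest $h$ for which one market contains sets $\phi_1,\dots,\phi_h$ with
\begin{equation}\label{eq:depth}
\phi_1\subsetneq\phi_1\cup\phi_2\subsetneq\cdots\subsetneq\phi_1\cup\cdots\cup\phi_h .
\end{equation}
Deleting a variety means removing it from $V$ and from every set, and then discarding empty or repeated sets. A class of patterns is \emph{hereditary} if it is closed under deleting sets, deleting varieties and renaming varieties. This is a natural requirement, because a set may have no demand and a variety may be sold out.

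\section{Characterization of Feasible Interim Allocations}\label{sec:char}

We regard a consumer of type $(\theta,\phi,d)$ as making $d$ \emph{requests}, each for one good from $\phi$. The collections of requests that can be met simultaneously are the independent sets of a transversal matroid. Its rank function $\nu$ gives the largest number of requests in a collection that can be met.

The \emph{label} of a consumer is the pair $(p,\tau)$ of its population and type. Let $\cE$ be the set of labels. For $S\subseteq\cE$ define
\begin{equation}\label{eq:rho}
\rho(S)=\mathbb E\big[\nu(\text{requests of the consumers with labels in }S)\big].
\end{equation}

A \emph{priority rule} is specified by an ordered list of distinct labels. It visits the consumers whose labels are listed in the order of the list, breaking ties uniformly at random. It accepts a request whenever all requests accepted so far, together with this one, can be met.

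\begin{lemma}\label{lem:border}
Under Assumption~\ref{as:1}, let $y_e$ be the expected number of goods that a mechanism gives to consumers with label $e$. Then
\begin{equation}\label{eq:border}
y\ge0,\qquad y(S)\le\rho(S)\quad\text{for all }S\subseteq\cE .
\end{equation}
Conversely, for every $y$ satisfying \eqref{eq:border}, a lottery over at most $|\cE|+1$ priority rules gives each consumer $i$ of population $p$ the interim allocation $X_i(\tau)=y_{(p,\tau)}/(N_pf_p(\tau))$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:border}.\end{proof}

\begin{lemma}\label{lem:lp}
Under Assumptions~\ref{as:1} and~\ref{as:2}, an optimal mechanism and its revenue can be computed exactly in polynomial time with an oracle for $\rho$. The mechanism is a lottery over at most $|\cE|+1$ priority rules and is ex post individually rational.
\end{lemma}
\begin{proof}See Appendix~\ref{app:lp}.\end{proof}

Once a list is drawn, the mechanism runs by bipartite matching in polynomial time. For nested sets and unit demands, a priority rule is the threshold algorithm of \cite{NN} with priorities in place of virtual valuations. The difficulty therefore lies in finding the lists. A direct evaluation of \eqref{eq:rho} would sum over exponentially many profiles.

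\section{Revenue Maximizing Mechanisms in Polynomial Time}\label{sec:alg}

\subsection{Patterns of Bounded Depth}
Fix a collection of requests. For $W\subseteq V$ let
\[
c(W)=m(W)+\big|\{\text{requests whose set is not contained in }W\}\big| .
\]
The deficiency form of Hall's theorem states that $\nu=\min_W c(W)$. This minimum involves all the flexibility sets at once. The next lemma rewrites it as a signed sum in which each term involves only nested sets. Let $\cW$ be the family of all unions of members of $\cF$, including the empty set.

\begin{lemma}\label{lem:chain}
For every collection of requests,
\begin{equation}\label{eq:chain}
\nu=\sum_{\text{chains }C\subseteq\cW}(-1)^{|C|-1}\max_{W\in C}c(W).
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:chain}.\end{proof}

\begin{theorem}\label{thm:depth}
Under Assumptions~\ref{as:1} and~\ref{as:2}, if the pattern has depth $h$, an optimal mechanism and its revenue can be computed exactly in time $s^{O(h)}$.
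\end{theorem}
\begin{proof}
By Lemma~\ref{lem:lp} it suffices to evaluate $\rho(S)$. The rank $\nu$ is a sum over markets, so we may assume that there is one market.

A maximal chain in $\cW$ starts at the empty set, and each later member is the union of its predecessor with one flexibility set. By \eqref{eq:depth} it has at most $h$ steps. Hence there are at most $K^h$ maximal chains and at most $2^{h+1}K^h$ chains, and we can list them.

Fix a chain $C$ and consider the requests in \eqref{eq:rho}. The vector $(c(W)-m(W))_{W\in C}$ is a sum of $N$ independent vectors, one for each consumer, and it lies in $\{0,\dots,D\}^{|C|}$. Its distribution is found by $N$ convolutions on at most $(D+1)^{h+1}$ points. Every probability that occurs has a denominator dividing the product of the denominators in the input. This gives $\mathbb E[\max_{W\in C}c(W)]$, and \eqref{eq:chain} then gives $\rho(S)$.
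\end{proof}

\subsection{Windows with Few Populations}
A pattern is a \emph{window pattern} if $V$ is given with a linear order and every set in $\cF$ is an interval. Nested families are of this kind. Let $\nu(n_1,\dots,n_K)$ be the rank of a collection with $n_j$ requests for $F_j$, and let $M=m(V)$.

\begin{lemma}\label{lem:window}
Consider a window pattern and elements $\omega_j(n)$ of a commutative ring, for $1\le j\le K$ and $0\le n\le D$. The sum
\begin{equation}\label{eq:sum}
\sum_{0\le n_1,\dots,n_K\le D}\nu(n_1,\dots,n_K)\prod_{j=1}^K\omega_j(n_j)
\end{equation}
can be computed with a number of ring operations polynomial in $M$, $K$ and $D$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:window}.\end{proof}

\begin{theorem}\label{thm:windows}
Under Assumptions~\ref{as:1} and~\ref{as:2}, for a window pattern and $r$ populations, an optimal mechanism and its revenue can be computed exactly in time $s^{O(r)}$.
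\end{theorem}
\begin{proof}
Again it suffices to evaluate $\rho(S)$. Replacing $m_v$ by $\min(m_v,D)$ does not change $\rho$, so we may assume that $M$ is polynomial in $s$.

Work with rational polynomials in $z_1,\dots,z_r$ modulo $z_1^{N_1+1},\dots,z_r^{N_r+1}$. Such a polynomial has at most $(N+1)^r$ coefficients. Define
\[
\omega_j(n)=[x^n]\exp\Big(\sum_{(p,\tau)\in S:\ \phi=F_j}f_p(\tau)\,z_p\,x^{d}\Big),
\]
where $\phi$ and $d$ are the components of $\tau$. Define also the linear functional
\[
\Lambda(P)=N_1!\cdots N_r!\;[z_1^{N_1}\cdots z_r^{N_r}]\Big(P\cdot\exp\sum_{(p,\tau)\notin S}f_p(\tau)z_p\Big).
\]
By the multinomial formula, $\Lambda(\prod_j\omega_j(n_j))$ is the probability that the consumers with labels in $S$ make exactly $n_j$ requests for $F_j$ for every $j$. Hence $\rho(S)$ is the value of $\Lambda$ at \eqref{eq:sum}.

Each table entry in Appendix~\ref{app:window} is a sum of distinct terms $\prod_{e=(p,\tau)}(f_p(\tau)z_p)^{k_e}/k_e!$ with $\sum_e k_e\le N$. Its coefficients therefore lie in $[0,1]$ and have denominators dividing $N!\,Q^N$, where $Q$ is a common denominator of the priors. So all numbers have polynomial length.
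\end{proof}

\section{The Dichotomy}\label{sec:hard}

We now show that unbounded depth always leads to hardness. We first reduce to four kinds of pattern. For each kind, the probability that one more request can be met is hard to compute. Finally, every optimal auction can be made to reveal this probability.

\subsection{Unavoidable Patterns}
For $n\ge2$ consider the following patterns of size $n$, where $j$ ranges over $1,\dots,n$.
\begin{center}
\begin{tabular}{lll}
Kind & Varieties & Sets\\ \hline
nested & $1,\dots,n$ & $\{1,\dots,j\}$\\
star & $1,\dots,n$ & $\{j\}$ and $\{1,\dots,n\}$\\
fan & $0,\dots,n$ & $\{0,j\}$\\
path & $0,\dots,n$ & $\{j-1,j\}$
\end{tabular}
\end{center}

\begin{lemma}\label{lem:ramsey}
A hereditary class of unbounded depth contains all patterns of at least one of these four kinds.
\end{lemma}
\begin{proof}See Appendix~\ref{app:ramsey}.\end{proof}

\subsection{Supply Availability Problem}
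For a collection $\sigma$ of requests, $\sigma+\phi$ and $\sigma+2\phi$ denote $\sigma$ with one or two further requests for $\phi$. An \emph{availability instance} consists of:
\begin{itemize}
\item a pattern with one good of each variety, and two of its sets $\psi\subsetneq\phi$ with $|\psi|=1$;
\item a collection $\sigma$ of independent random requests with listed rational distributions over $\cF$, one of which, the \emph{anchor}, is constant and equal to $\psi$ or to $\phi$;
\item a realization $\sigma^*$ of positive probability with $\nu(\sigma^*+\phi)=\nu(\sigma^*+2\phi)=\nu(\sigma^*)+1$.
\end{itemize}
A realization $\sigma$ is \emph{open} if $\nu(\sigma+\phi)=\nu(\sigma)+1$. The \emph{availability} $\alpha$ is the probability that $\sigma$ is open.

\begin{lemma}\label{lem:avail}
For each of the four kinds, computing $\alpha$ is \#P-hard on the patterns obtained from that kind by deletions.
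\end{lemma}
\begin{proof}See Appendix~\ref{app:avail}.\end{proof}

\subsection{Optimal Allocation at a Single Profile}
Take an availability instance and rational numbers $\kappa,\eta\in(0,1)$, and put $L=4/(1-\kappa)$. We build an auction with unit demands on the same pattern.
\begin{itemize}
\item Each random request becomes a \emph{background} consumer with that random set and with valuation $3$.
\item Consumer $Z$ has set $\phi$. Its valuation is $1$ with probability $\eta$ and $0$ otherwise.
\item Consumer $Y$ has three types, written as (valuation, set):
\[
\tau_1=(6,\psi),\qquad \tau_2=(2,\phi),\qquad \tau_3=(2+L,\phi).
\]
Their probabilities are $1-1/L$, $1/(2L)$ and $1/(2L)$.
\end{itemize}
In the \emph{test profile} the background sets are $\sigma^*$, consumer $Y$ has type $\tau_2$, and $Z$ has valuation $1$.

Type $\tau_3$ must be given a rent because it can pose as the less flexible type $\tau_1$. That rent lets the seller serve $\tau_2$ with probability up to $\kappa$ at no further incentive cost. Whether $\tau_2$ should displace $Z$ thus depends on whether spare goods suffice to fill this quota.

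\begin{lemma}\label{lem:gadget}
At the test profile:
\begin{enumerate}
\item[(a)] if $\alpha\le\kappa$, every optimal mechanism serves $Y$ with probability one;
\item[(b)] if $\alpha(1-\eta)\ge\kappa$, every optimal mechanism serves $Y$ with probability zero.
\end{enumerate}
Both statements remain true if Assumptions~\ref{as:1} and~\ref{as:2} are dropped, where being served means receiving a good from one's own set.
\end{lemma}
\begin{proof}See Appendix~\ref{app:gadget}.\end{proof}

\subsection{Computational Complexity of the Optimal Auction}
In the \emph{service problem} we are given an auction instance, a type profile of positive probability and a consumer. We are promised that at this profile either every optimal mechanism serves the consumer with probability one, or every optimal mechanism serves it with probability zero. We must decide which is the case. An algorithm that runs any optimal auction solves this problem with a single run.

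\begin{theorem}\label{thm:main}
Let $\mathcal C$ be a hereditary class of patterns.
\begin{enumerate}
\item[(i)] If $\mathcal C$ has bounded depth, then under Assumptions~\ref{as:1} and~\ref{as:2} an optimal mechanism can be computed exactly in polynomial time for all instances with a pattern in $\mathcal C$.
\item[(ii)] If $\mathcal C$ has unbounded depth, the service problem for patterns in $\mathcal C$ is \#P-hard. This holds for unit demands and one good of each variety, with or without Assumptions~\ref{as:1} and~\ref{as:2}.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) follows from Theorem~\ref{thm:depth}. For (ii), Lemmas~\ref{lem:ramsey} and~\ref{lem:avail} show that computing $\alpha$ is \#P-hard on $\mathcal C$. Let $Q$ be the product of the denominators in an availability instance, so that $Q\alpha$ is an integer. For an integer $0\le j<Q$ take
\[
\kappa=\frac{j+1/2}{Q},\qquad \eta=\frac1{2Q}.
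\]
If $Q\alpha\le j$, then $\alpha\le\kappa$. If $Q\alpha\ge j+1$, then $\alpha(1-\eta)\ge\alpha-\eta\ge\kappa$. By Lemma~\ref{lem:gadget} the promise holds at the test profile, and the answer tells us whether $Q\alpha\le j$. Binary search finds $\alpha$ with $O(\log Q)$ queries of polynomial size.
\end{proof}

\begin{remark}
Nested patterns, stars and paths are window patterns. So the bound on the number of populations in Theorem~\ref{thm:windows} cannot be dropped unless \#P problems are solvable in polynomial time. For $k$ nested sets, the two algorithms together give time $s^{O(\min(k,r))}$.
\end{remark}

\begin{remark}
The lower bound concerns exact optimality. The revenue at stake in the test profile can be exponentially small, which is consistent with the approximation schemes of \cite{CDW2,COVZ}.
\end{remark}

\section{Conclusion}
For independent finite priors and consumers who cannot over-report, nesting depth separates the hereditary classes of patterns in which an exactly optimal auction can be computed in polynomial time from those in which running one is \#P-hard. A bounded number of populations restores tractability for windows, and hence for nested sets.

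Two classifications remain open. The first is for a bounded number of populations, where we have only sufficient conditions. The second is for unrestricted reports. Our lower bound applies there, but our algorithms do not, because the identity of the good that a consumer receives then affects incentives.

\appendices

\section{Proof of Lemma~\ref{lem:border}}\label{app:border}
At each profile, the consumers with labels in $S$ receive at most as many goods as the rank of their requests. Taking expectations gives \eqref{eq:border}.

At a fixed profile, the map from $S$ to its collection of requests preserves unions and intersections. Since $\nu$ is a matroid rank function, $\rho$ is nondecreasing and submodular, and $\rho(\emptyset)=0$. Thus \eqref{eq:border} defines a polymatroid. By Edmonds' theorem \cite{Edm}, each of its vertices arises from a list $e_1,\dots,e_q$ of distinct labels through
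\begin{equation}\label{eq:vertex}
y_{e_j}=\rho(S_j)-\rho(S_{j-1}),\qquad S_j=\{e_1,\dots,e_j\},
\end{equation}
with $y_e=0$ for labels that are not listed.

The priority rule for this list accepts a maximal independent subset of the requests with labels in $S_j$, for every $j$. The size of that subset is the rank of those requests, so the rule realizes \eqref{eq:vertex}. It treats all members of a population alike, which gives the stated formula for $X_i$. By Carath\'eodory's theorem every point of the polymatroid is a convex combination of at most $|\cE|+1$ vertices.

\section{Proof of Lemma~\ref{lem:lp}}\label{app:lp}
Consider the linear program
\[
\max\ \sum_{(p,\tau)\in\cE}N_pf_p(\tau)\big(\theta X_p(\tau)-U_p(\tau)\big)
\]
subject to \eqref{eq:bic} for each population and to \eqref{eq:border} with $y_{(p,\tau)}=N_pf_p(\tau)X_p(\tau)$. It is feasible and bounded above.

Given any BIC and IR mechanism, average $X_i$ and $U_i$ within each population. This yields a feasible solution whose objective value is the revenue. Conversely, given a feasible solution, implement $X$ by Lemma~\ref{lem:border}. Charge a consumer with label $(p,\tau)$ its reported valuation for each good it receives, less the constant $U_p(\tau)$. The resulting mechanism is BIC and ex post IR, and its revenue is the objective value.

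We use three results from \cite{GLS}.
\begin{itemize}
\item A rational submodular function given by an oracle can be minimized in polynomial time.
\item Given a separation oracle for a polyhedron defined by inequalities of polynomial length, a linear function can be optimized over it exactly in polynomial time.
\item Under the same conditions, a rational point of a polytope can be written in polynomial time as a convex combination of affinely independent vertices.
\end{itemize}
The values of $\rho$ have polynomial length, and minimizing $\rho(S)-y(S)$ separates over \eqref{eq:border}. We can therefore solve the program and decompose its solution $y$ into vertices.

It remains to recover a list from a vertex $y$. Call $S$ \emph{tight} if $y(S)=\rho(S)$. By submodularity, unions of tight sets are tight. Take a list that produces $y$ and delete the labels with $y_e=0$. Since $\rho$ is nondecreasing, the prefixes of the shortened list are still tight. Hence any tight proper subset of the support of $y$ stays tight when the first missing label of that list is added. We can thus start from the empty set and repeatedly add a label of the support that preserves tightness. The resulting list satisfies \eqref{eq:vertex}.

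\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}
Replacing $W$ by the union of the flexibility sets that it contains does not increase $c(W)$. So some $W^*\in\cW$ minimizes $c$ over all subsets of $V$, and $c(W^*)=\nu$. Each function $W\mapsto\mathbf 1\{\phi\not\subseteq W\}$ is submodular, and hence so is $c$. Therefore
\begin{equation}\label{eq:join}
c(W\cup W^*)\le c(W)+c(W^*)-c(W\cap W^*)\le c(W).
\end{equation}

Fix an integer $t\ge\nu$ and let $P=\{W\in\cW:c(W)\le t\}$. Then $W^*\in P$, and by \eqref{eq:join} the map $W\mapsto W\cup W^*$ sends $P$ into $P$.

For $W\in P$, let $\mu(W)$ be the sum of $(-1)^{|C|-1}$ over the chains $C\subseteq P$ whose largest member is $W$. Removing $W$ from these chains shows that $\mu(W)=1-\sum_{W'\in P,\,W'\subsetneq W}\mu(W')$. That is,
\begin{equation}\label{eq:mu}
\sum_{W'\in P:\ W'\subseteq W}\mu(W')=1\qquad\text{for all }W\in P.
\end{equation}
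For $B\in P$ with $B\supseteq W^*$, let $\beta(B)$ be the sum of $\mu(W)$ over all $W\in P$ with $W\cup W^*=B$. We have $W\subseteq B$ exactly when $W\cup W^*\subseteq B$, so \eqref{eq:mu} gives
\[
\sum_{B'\in P:\ W^*\subseteq B'\subseteq B}\beta(B')=1 .
\]
By induction on $|B|$, we get $\beta(W^*)=1$ and $\beta(B)=0$ for $B\ne W^*$. Hence $\sum_{W\in P}\mu(W)=\sum_B\beta(B)=1$. This proves
\begin{equation}\label{eq:ind}
\sum_{\text{chains }C\subseteq\cW}(-1)^{|C|-1}\,\mathbf 1\Big\{\max_{W\in C}c(W)\le t\Big\}=\mathbf 1\{\nu\le t\}
\end{equation}
for $t\ge\nu$. For $t<\nu$ both sides vanish.

Taking $t$ large in \eqref{eq:ind} shows that $\sum_C(-1)^{|C|-1}=1$. Subtract \eqref{eq:ind} from this identity and sum over $t=0,1,2,\dots$ to obtain \eqref{eq:chain}.

\section{Proof of Lemma~\ref{lem:window}}\label{app:window}
Number the goods $1,\dots,M$ in the order of their varieties. Each $F_j$ becomes an interval $[l_j,u_j]$ of goods, and we index the sets so that $u_1\le\cdots\le u_K$. Add a dummy good $M+1$ that lies in no window. A \emph{run} processes requests in the order of their window indices. It gives each request the smallest free good in its window, and rejects the request if there is none.

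\emph{A run meets $\nu$ requests.} Suppose that a maximum matching agrees with the run on all requests before a request $R$. If the run rejects $R$, so does the matching. Suppose instead that the run gives $R$ the good $w$ and the matching does not. In the matching, $w$ is free or is held by a later request $R'$. If $R$ is unmatched, reassign $w$ to $R$. Otherwise $R$ holds a good $w'>w$. Move $R$ to $w$, and move $R'$, if it exists, to $w'$. This is allowed because the window of $R'$ contains $w$ and ends no earlier than that of $R$. The matching is still maximum and now agrees with the run on $R$. The claim follows by induction.

\emph{A free good splits a run.} Fix a good $w$. Requests with $l_j>w$ take only goods above $w$. As long as $w$ is free, requests with $l_j\le w$ take no good above $w$. So $w$ stays free in the whole run exactly when it stays free in the run of the requests with $l_j\le w$ alone. In that case the two groups are processed just as in their separate runs.

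\emph{The recursion.} For $0\le a<b\le M+1$, consider a run that uses only windows with $a<l_j\le b$. Say that it \emph{fills} $(a,b)$ if it occupies every good strictly between $a$ and $b$ and leaves $b$ free.

Let $G_j(a,b)$ be the sum of $\prod_i\omega_i(n_i)$ over all choices of counts for which the run fills $(a,b)$. Here $i$ ranges over the windows with $i\le j$ and $a<l_i\le b$. Then $G_0(a,b)=\mathbf 1\{b=a+1\}$, and $G_j(a,b)=G_{j-1}(a,b)$ unless $a<l_j\le b$.

If $a<l_j\le b$, let $G_{j,n}(a,b)$ be the same sum with $n_j$ fixed at $n$ and the factor $\omega_j(n)$ left out. Thus
\[
G_{j,0}(a,b)=G_{j-1}(a,b),\qquad G_j(a,b)=\sum_{n=0}^D\omega_j(n)\,G_{j,n}(a,b).
\]
For $n\ge1$ we claim that
\begin{equation}\label{eq:rec}
G_{j,n}(a,b)=\mathbf 1\{u_j<b\}\,G_{j,n-1}(a,b)+\sum_{w=l_j}^{\min(u_j,\,b-1)}G_{j,n-1}(a,w)\,G_{j-1}(w,b).
\end{equation}
Consider the last request of a run that fills $(a,b)$. If it is rejected, the run already filled $(a,b)$, and the window does not contain the free good $b$. This gives the first term. Otherwise it takes a good $w$ with $l_j\le w\le\min(u_j,b-1)$. Just before that, $w$ and $b$ were the only free goods among $a+1,\dots,b$. By splitting at $w$, this means that the two separate runs fill $(a,w)$ and $(w,b)$, with window $j$ belonging to the first. Conversely, in each of these situations the run fills $(a,b)$ after the last request. The cases are disjoint, which proves \eqref{eq:rec}.

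By repeated splitting, the whole run leaves free exactly the real goods $w_1<\dots<w_q$ if and only if the separate runs fill $(0,w_1),(w_1,w_2),\dots,(w_q,M+1)$. Regard $G_K$ as a strictly upper triangular matrix indexed by $0,\dots,M+1$. Then \eqref{eq:sum} equals
\[
\sum_{q=0}^M(M-q)\,\big(G_K^{\,q+1}\big)_{0,M+1}.
\]
The tables and the matrix powers require polynomially many ring operations.

\section{Proof of Lemma~\ref{lem:ramsey}}\label{app:ramsey}
Fix $n\ge2$, and suppose that none of the four patterns of size $n$ can be obtained from a given pattern by deletions. We bound its depth in terms of $n$. This suffices: a hereditary class of unbounded depth then contains one of the kinds in infinitely many sizes, and hence in all sizes.

Consider the incidence graph of one market. All its distances are at most $2n$. Indeed, a shortest path with $2n+1$ edges is induced and yields the path pattern of size $n$. Choose a root and divide the vertices into layers $0,\dots,2n$ by their distance from it. Every edge joins consecutive layers.

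We claim that an induced matching between layers $t-1$ and $t$ has at most $n^{t-1}$ edges. This is clear for $t=1$. For $t\ge2$, let $I$ be the set of its endpoints in layer $t-1$. Let $J$ be a minimal subset of layer $t-2$ that contains a neighbor of every vertex in $I$. By minimality, each vertex of $J$ has a neighbor in $I$ that is adjacent to no other vertex of $J$. These pairs form an induced matching, so $|J|\le n^{t-2}$ by induction.

Suppose that a vertex of $J$ had $n$ neighbors in $I$. Together with these neighbors and their partners in layer $t$, it would induce a star if it is a set, and a fan if it is a variety. Hence $|I|\le n|J|$, and the claim follows. So every induced matching in the market has at most $2n\cdot n^{2n}$ edges.

Now let $\phi_1,\dots,\phi_h$ satisfy \eqref{eq:depth}, and choose $v_j\in\phi_j$ outside all earlier sets. Color each pair $i<j$ according to whether $v_i\in\phi_j$. If this holds for all pairs among $n$ indices, their sets and varieties form the nested pattern of size $n$. If it fails for all pairs in some set of indices, the corresponding edges $v_j\phi_j$ form an induced matching. Monochromatic sets thus have size bounded in terms of $n$, and Ramsey's theorem bounds $h$.

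\section{Proof of Lemma~\ref{lem:avail}}\label{app:avail}
Computing the permanent of a zero-one matrix is \#P-hard \cite{Val}. Adding $x$ to every entry of an $n\times n$ matrix makes its permanent a polynomial of degree $n$ in $x$. By interpolation at positive integers and by scaling rows, it therefore suffices to compute $\per A$ for a positive rational matrix $A=(a_{ij})$ with row sums one and $n\ge2$.

In each case $\sigma$ consists of the anchor and $n$ further requests. Request $i$ chooses an index $j_i$, equal to $j$ with probability $a_{ij}$, and asks for the set $F_{j_i}$. The probability that the indices are all distinct is $\per A$.

\emph{Star.} Take varieties $0,\dots,n$, sets $F_j=\{j\}$, $\psi=\{0\}$ and $\phi=\{0,\dots,n\}$, and anchor $\psi$. A realization fails to be open exactly when it can use all the goods, that is, when the indices are distinct. So $\alpha=1-\per A$. For $\sigma^*$ take the indices $1,\dots,n-1,n-1$, which leave exactly one good unused.

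\emph{Nested.} Use the same varieties, $\psi$, $\phi$, anchor and indices for $\sigma^*$, but let $F_j=\{0,\dots,j\}$. A realization fails to be open exactly when some permutation $\pi$ of $1,\dots,n$ satisfies $\pi(i)\le j_i$ for all $i$. In that case $\sum_ij_i\ge n(n+1)/2$, with equality exactly when the indices are distinct. Hence the polynomial
\[
P(x)=\sum_{(j_1,\dots,j_n)\text{ not open}}\ \prod_{i=1}^n a_{ij_i}x^{j_i}
\]
has $\per A$ as its coefficient of $x^{n(n+1)/2}$. Let $\alpha_x$ be the availability when request $i$ chooses $j$ with probability proportional to $a_{ij}x^j$. Then $P(x)=(1-\alpha_x)\prod_i\sum_ja_{ij}x^j$, and the values at $x=1,\dots,n^2+1$ determine $P$.

\emph{Fan.} Take varieties $*,0,\dots,n$, sets $F_j=\{0,j\}$, $\psi=\{0\}$ and $\phi=\{0,*\}$, and anchor $\phi$. This pattern arises from a fan by deleting one outer variety. If an index is repeated, $\sigma$ can already use the goods $*$ and $0$ and every chosen index, so it is not open. If the indices are distinct, all requests in $\sigma+\phi$ can be met. So $\alpha=\per A$. For $\sigma^*$ take the indices $1,\dots,n$, which leave exactly one good unused.

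\emph{Path.} Take varieties $*,0,\dots,n$, sets $F_j=\{j-1,j\}$, $\psi=\{*\}$ and $\phi=\{*,0\}$, and anchor $\psi$. This pattern arises from a path by deleting an end variety. Form a second instance by also deleting variety $n$, and let $\alpha'$ be its availability.

Suppose that the indices are not all distinct, and let $j$ be the first index that is not chosen exactly once. Then $j<n$.
\begin{itemize}
\item If $j$ is never chosen, the requests for $F_1,\dots,F_{j-1}$ can take the goods $1,\dots,j-1$, and no request with a larger index can use a good below $j$. Good $0$ remains available, so the realization is open in both instances.
\item If $j$ is chosen at least twice, the anchor and the requests for $F_1,\dots,F_j$ lie within $\{*,0,\dots,j\}$ and can use all these goods. They span a request for $\phi$ in the matroid, so the realization is open in neither instance.
\end{itemize}
If the indices are distinct, the realization is open in the first instance and not in the second. Therefore $\alpha-\alpha'=\per A$. In both instances, let $\sigma^*$ be the realization in which every index equals $n$. The anchor is then the only request that can use a good of $\phi$, so exactly one further request for $\phi$ can be met.

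\section{Proof of Lemma~\ref{lem:gadget}}\label{app:gadget}
\emph{An upper bound.} Consider any BIC and IR mechanism, with or without Assumptions~\ref{as:1} and~\ref{as:2}. Let $X_j$ be the probability that $Y$ is served when its type is $\tau_j$, and let $U_j$ be its expected utility. Type $\tau_3$ may report $\tau_1$ or $\tau_2$, and it values every good that those types value. Its valuation exceeds theirs by $L-4=\kappa L$ and by $L$. Since $U_1,U_2\ge0$, for every $\lambda\in[0,1]$ we have
\begin{equation}\label{eq:rent}
U_3\ge L\max(\kappa X_1,X_2)\ge L\big((1-\lambda)\kappa X_1+\lambda X_2\big).
\end{equation}

Expected revenue is the expected total valuation of the served consumers minus the expected total utility. All interim utilities are nonnegative, and $\tau_3$ has probability $1/(2L)$. By \eqref{eq:rent}, the revenue is therefore at most the expected total \emph{weight} of the served consumers, with weights defined as follows. Every consumer other than $Y$ has weight equal to its valuation. The types of $Y$ have weights
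\[
w_1=6-\frac{(1-\lambda)\kappa}{2(1-1/L)},\qquad w_2=2-\lambda L,\qquad w_3=2+L .
\]
Since $L>4$, both $w_1$ and $w_3$ exceed $5$.

Let $R(\lambda)$ be the expectation of the largest total weight of a set of consumers that can be served. No mechanism earns more than $R(\lambda)$. If some mechanism earns exactly $R(\lambda)$, then every optimal mechanism must serve a set of largest weight with probability one, at every profile of positive probability.

\emph{A mechanism that attains the bound.} In case (a) take $\lambda=0$, so that $w_2=2$. In case (b) take $\lambda=2/L$, so that $w_2=0$. Visit the consumers of positive weight in order of decreasing weight, with the anchor first among the background consumers. Accept each one if it can be served together with those already accepted. This is the matroid greedy algorithm, so it selects a set of largest weight. It gives $X_1=X_3=1$, and in case (a) it gives $X_2=\alpha\le\kappa$.

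In case (b) add one step. When $Y$ reports $\tau_2$, the background is open and $Z$ reports $0$, accept $Y$ with probability $\kappa/(\alpha(1-\eta))$. The total weight is unchanged, and now $X_2=\kappa$.

Assign the goods so that type $\tau_2$ never receives the single good in $\psi$. This is possible because the anchor is accepted whenever $Y$ reports $\tau_2$. If the anchor's set is $\psi$, it holds that good. If its set is $\phi$, it can exchange goods with $Y$.

Each accepted consumer pays its reported valuation, except that $\tau_3$ pays $6$. Then $U_3=\kappa L$, and all other truthful utilities are zero. No misreport is profitable, even without Assumption~\ref{as:2}:
\begin{itemize}
\item A background consumer, consumer $Z$, and type $\tau_2$ pay at least their true valuation whenever they receive a good.
\item Type $\tau_1$ pays its full valuation if it reports $\tau_3$, and never receives a useful good if it reports $\tau_2$.
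\item Type $\tau_3$ obtains $\kappa L$ by reporting $\tau_1$, and $LX_2\le\kappa L$ by reporting $\tau_2$.
\end{itemize}
In both cases \eqref{eq:rent} holds with equality, so the mechanism earns $R(\lambda)$.

\emph{The test profile.} Put $q=\nu(\sigma^*)$. At most $q$ background consumers can be served, and at most $q+1$ consumers in all. Either of $Y$ and $Z$ can be served together with $q$ background consumers.

In case (a) the largest weight is $3q+2$, while a set without $Y$ has weight at most $3q+1$. So every optimal mechanism serves $Y$. In case (b) the largest weight is $3q+1$, while a set containing $Y$ has weight at most $3q$. So no optimal mechanism serves $Y$.

\end{document}
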